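# Asynchronous two-stage methods for mildly nonlinear gradient systems with many solutions

Claude

*Autonomous unpublished manuscript*

**Summary.** Asynchronous block and two-stage methods for $Ax=\Phi(x)$ are analyzed without a contraction or uniqueness hypothesis. Here $A$ is a Stieltjes matrix, $\Phi$ is a $P$-bounded gradient, the blocks do not overlap, and data arrive in order with delays at most $B$. For every fixed relaxation parameter in $(0,1)$, an energy inequality holds once the size of $P$ relative to the (block) diagonal of $A$ is at most $e^{-cB}$. The constant $c$ depends only on the relaxation parameter. If the energy is coercive and the solutions are isolated, the methods converge from every initial vector. The exponential dependence on $B$ is necessary in general. It becomes polynomial for point inner iterations on subdomains with thin interfaces and comparable processor speeds. For the truncated Allen–Cahn equation with several solutions and mesh width $h$, the delay tolerated by all partitions has exact order $\log(1/h)$.

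*Mathematics Subject Classification:* 65H10, 65F10, 65Y05

## 1. Introduction

Our subject is the parallel solution of

$$Ax=\Phi(x),\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is a Stieltjes matrix, partitioned into $L\times L$ blocks $A_{\ell k}$. The mapping $\Phi=\nabla U$ is $P$-bounded, i.e., $|\Phi(x)-\Phi(y)|\le P|x-y|$ for a symmetric matrix $P\ge O$. Every diagonal Lipschitz mapping is of this kind, so (1) includes the usual difference approximations of $-\Delta u=\phi(u)$ with Lipschitz $\phi$. The solutions of (1) are the critical points of the energy $f(x)=\frac12x^{\rm T}Ax-U(x)$.

**Algorithm 1 (Asynchronous two-stage method).** Given an initial vector, each processor $\ell$ repeats the following cycle without waiting for the others.

1. Form $\hat x$ from its own block and the latest blocks received.
2. Starting from $y_0=\hat x^{(\ell)}$, apply $q\ge1$ inner iterations to
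$$A_{\ell\ell}\,y=-\sum_{k\ne\ell}A_{\ell k}\hat x^{(k)}+\Phi(\hat x)^{(\ell)}.\tag{2}$$
3. Update its block and send it to the other processors.

The number $q$ may vary with the processor and the cycle. Fix $0<\omega<1$. In the *pointwise version*, the inner iteration is JOR or SOR with parameter $\omega$, and the new block is $y_q$. This is Algorithm 3 of Bai, Migallón, Penadés and Szyld [2] with these inner splittings and no overlap. In the *blockwise version*, (2) is solved exactly or to a fixed accuracy, and the new block is $(1-\omega)y_0+\omega y_q$.

For a monotone matrix, the global convergence theorems of [2] assume

$$\rho(A^{-1}P)<1.\tag{3}$$

Related contraction conditions, going back to [8], are used in [1], [4]. For $-\Delta u=\phi(u)$, condition (3) says that the Lipschitz constant of $\phi$ lies below the first eigenvalue of the discrete Laplacian. It forces uniqueness, and so excludes every problem with several solutions.

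The results known to us that allow several solutions have other restrictions. They start near a solution [7], [9] or from a sub- or supersolution [10], or they assume nonexpansiveness in the maximum norm [18]. Descent arguments allow a nonconvex $f$, but need a relaxation parameter inversely proportional to the delay; see [3, Ch. 7], [17], and the small-delay results of [20]. A restriction linking relaxation and delay also appears in the recent randomized theory for linear systems [6].

We show that, for delays bounded by $B$ and data arriving in order, (3) can be replaced by

$$\rho(M^{-1}P)\le e^{-c_1B}.\tag{4}$$

Here $M$ is the diagonal of $A$ in the pointwise version and its block diagonal in the blockwise version, and $c_1$ depends only on $\omega$. If $f$ is coercive and the solutions are isolated, the iterates converge from every initial vector. For $-\Delta u=\phi(u)$ and the pointwise version, the left side of (4) is $O(h^2)$. Thus, for any fixed $B$ and $\omega$, condition (4) holds for *every* Lipschitz nonlinearity on all sufficiently fine meshes.

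The proof treats the increments of the iterates as signed packets. Delays can raise the energy only through packets of opposite signs. Such packets cancel, and cancellation is limited because $\Phi$ creates little new mass. This bookkeeping is in the spirit of Glimm's interaction estimates [12]. The main difficulty is to exclude short bursts of large increments. Our estimate for this purpose is related to the $L^2$ and $L^{2+\nu}$ duality estimates for $\partial_tm=\Delta(am)$ in [16], [5]. It is proved differently, using Lindley's queueing recursion [15] as a test function.

Section 2 collects the tools. In Sect. 3 we describe the computational model and prove the main result, Theorem 3.6. Section 4 gives a polynomial condition for thin interfaces. In Sect. 5 we treat the Allen–Cahn equation and show that (4) is sharp up to the value of $c_1$.

## 2. Preliminaries

Inequalities, absolute values, minima, powers and the parts $u^\pm=\max(\pm u,0)$ are taken componentwise. A Stieltjes matrix is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative [19].

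We write $A=M-N$, where $M$ is the block diagonal part of $A$ for a partition of the indices into *cells*. Then $M$ is Stieltjes, $N\ge O$, and $\rho(M^{-1}N)<1$ [19]. For vectors we put

$$\|u\|^2=u^{\rm T}Mu,\qquad \|w\|_*^2=w^{\rm T}M^{-1}w .$$

For sequences of vectors indexed by $t\in\mathbb Z$, these squared norms are summed over $t$, and $\langle u,w\rangle=\sum_tu(t)^{\rm T}w(t)$.

**Lemma 2.1.** *(a) If $|w|\le w'$, then $\|w\|_*\le\|w'\|_*$. Moreover $\|\,|u|\,\|\le\|u\|$, $\|Nu\|_*\le\|u\|$ and $\|Pu\|_*\le\rho(M^{-1}P)\|u\|$.*

*(b) $M|u|\le|Mu|$.*

*(c) Let $Mu\ge0$, $Mu'\ge0$ and $w=\min(u,u')$. Then $Mw\ge0$, $\|w\|^2\le w^{\rm T}Mu$, and $u^{\rm T}Mu'\le w^{\rm T}M(u+u')$.*

*Proof.* Part (a) follows from the signs of the entries of $M$ and $M^{-1}$, and from symmetry. Part (b) is Kato's inequality $(M|u|)_j\le{\rm sgn}(u_j)(Mu)_j$. It gives
$$2Mw=Mu+Mu'-M|u-u'|\ge0,$$
and then $w\le u$ gives the second claim of (c). Finally, $u-w$ and $u'-w$ are nonnegative with disjoint supports, so $(u-w)^{\rm T}M(u'-w)\le0$. This implies the last claim. □

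For an integer $T\ge1$ define

$$K_Tu(t)=\frac1T\sum_{t'\in\mathbb Z}e^{-|t-t'|/T}u(t'),\qquad u^*(t)=\max_{1\le l\le T}\frac1l\sum_{t\le t'<t+l}|u(t')| .$$

The operator $K_T$ has norm at most 3 in both norms. If $u\ge0$, then $w=K_Tu$ satisfies

$$w(t')\le e^{|t-t'|/T}w(t),\qquad w(t\pm1)-w(t)\le\tfrac2Tw(t).\tag{5}$$

By the Hardy–Littlewood theorem [14], $\sum_t(u^*)^p\le2^p\sum_t|u|^p$ for scalar sequences and $p\ge2$.

**Lemma 2.2.** *Let $u,g,y$ be square summable sequences of vectors.*

*(a) $\|u^*\|\le2\|u\|$.*

*(b) If $g(t)=(g(t+1)+y(t))^+$ for all $t$, then $\langle g,Ay\rangle\ge0$.*

*Proof.* For a Stieltjes matrix $Q$ put $\xi=Q^{-1}(1,\dots,1)^{\rm T}>0$, and write $\tilde u_j=u_j/\xi_j$. Then

$$u^{\rm T}Qw=\sum_{j<k}|Q_{jk}|\xi_j\xi_k(\tilde u_j-\tilde u_k)(\tilde w_j-\tilde w_k)+\sum_j\xi_j\tilde u_j\tilde w_j .\tag{6}$$

For (a), take $Q=M$ and use $|\tilde u_j^*-\tilde u_k^*|\le(\tilde u_j-\tilde u_k)^*$.

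For (b), take $Q=A$. Each pair $(\tilde g_j,\tilde y_j)$ satisfies the recursion, and so does $(0,0)$. Let $(g',y')$ be the difference of two such pairs. The inequality $(a^+-b^+)(a-b)\ge(a^+-b^+)^2$ gives the familiar monotonicity of reflection,
$$\sum_tg'(t)y'(t)\ge\sum_tg'(t)\big(g'(t)-g'(t+1)\big)\ge0 .$$
Hence every term of (6) has a nonnegative sum over $t$. □

## 3. Asynchronous block methods

Both versions of Algorithm 1 fit the following model. For $t=0,1,\dots$,

$$x(t+1)=x(t)+\omega M^{-1}E(t)s(t),\tag{7}$$

where

$$\begin{aligned}s_j(t)&=\sum_kN_{jk}\,x_k(\tau_{jk}(t))-(Mx(t))_j+b_j(t),\\ b_j(t)&=\Phi_j\big(x_1(\pi_{j1}(t)),\dots,x_n(\pi_{jn}(t))\big)+\zeta_j(t).\end{aligned}\tag{8}$$

The diagonal matrix $E(t)$ equals 1 on the cells *active* at step $t$ and 0 on the others. The vector $\zeta(t)$ is the error of an inexact solution. For an integer $B\ge1$ and a number $0\le\epsilon\le1$, we assume the following.

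$$\text{Each cell is active at least once in any $B$ consecutive steps.}\tag{9}$$

$$\tau_{jk}\text{ is nondecreasing},\quad (t-B)^+\le\tau_{jk}(t)\le t+1,\quad (t-B)^+\le\pi_{jk}(t)\le t.\tag{10}$$

$$\rho(M^{-1}P)\le\epsilon,\qquad \|\,|\zeta(t)|\,\|_*\le\epsilon\,\|\,|s(t)|\,\|_* .\tag{11}$$

Monotonicity of $\tau_{jk}$ means that a processor never replaces a value by an older one. Different components may be read at different times.

In the pointwise version, the cells are single indices and $\zeta=0$. Each processor makes at most one inner sweep per step, and $x(t)$ consists of the current inner iterates. Within a block, $\tau_{jk}(t)=t$, except that $\tau_{jk}(t)=t+1$ for SOR and $k<j$. The remaining time indices record when the components of $\hat x$ were produced. If a sweep takes at most $\beta$ steps, a message takes at most $\beta'$ steps, and $q\le q_{\max}$, then $B=O(\beta q_{\max}+\beta')$.

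In the blockwise version, the cells are the blocks and each processor completes at most one cycle per step. Exact solution of (2) gives $\zeta=0$. For a regular inner splitting $A_{\ell\ell}=M_\ell-N_\ell$, we have $\zeta=-(N_\ell M_\ell^{-1})^q(s-\zeta)$ on an active block, and $\zeta=0$ elsewhere. Since $N_\ell M_\ell^{-1}\ge O$, the second condition in (11) holds whenever the $A_{\ell\ell}$-norm of each $(M_\ell^{-1}N_\ell)^q$ is at most $\epsilon/2$.

Throughout this section $\gamma=1/\omega-1>0$, and $C,c$ denote positive constants depending only on $\omega$.

Fix a horizon $t_1\ge1$, and set $b(-1)=Ax(0)$ and $\tau_{jk}(-1)=0$. For $0\le t<t_1$ put

$$v(t)=x(t+1)-x(t),\qquad z(t)=|v(t)|,\qquad\sigma(t)=|b(t)-b(t-1)| .$$

We regard $N_{jk}v_k(i)$ as a packet sent from $k$ to $j$ at step $i$. It arrives at the first step $t$ with $\tau_{jk}(t)>i$, so that $i\le t\le i+B+1$. The packets arriving at step $t$, and those still in transit after it, are recorded by

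$$G_j^\pm(t)=\sum_kN_{jk}\sum_{\tau_{jk}(t-1)\le i<\tau_{jk}(t)}v_k^\pm(i),\qquad F_j^\pm(t)=\sum_kN_{jk}\sum_{\tau_{jk}(t)\le i\le t}v_k^\pm(i).$$

The total unsigned mass is

$$m(t)=(I-\omega E(t))|s(t)|+F^+(t)+F^-(t).$$

From now on $v,z,s,\zeta,\sigma,F^\pm,m$ are taken to be zero outside $[0,t_1)$. By (7) and (8), for $0\le t<t_1$,

$$s(t)=(I-\omega E(t-1))s(t-1)+G^+(t)-G^-(t)+b(t)-b(t-1).\tag{12}$$

The mass lost by cancellation at these steps is $\alpha=\alpha'+\alpha''$, where

$$\begin{aligned}\alpha'(t)&=(I-\omega E(t-1))|s(t-1)|+G^+(t)+G^-(t)+\sigma(t)-|s(t)|,\\ \alpha''(t)&=\omega E(t)|s(t)|-Mz(t).\end{aligned}$$

Both are nonnegative, by (12) and Lemma 2.1(b). We put $\alpha(t_1)=m(t_1-1)$, and $\alpha=0$ outside $[0,t_1]$.

**Lemma 3.1.** *We have $\gamma Mz\le m$ and, for all $t\in\mathbb Z$,*

$$m(t)-m(t-1)+Az(t)+\alpha(t)=\sigma(t),\tag{13}$$

$$m(t)\le C\sum_{l\ge0}(1-\omega)^{l/B}(Nz+\sigma)(t-l).\tag{14}$$

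*In particular, $\|m\|_*\le CB(\|v\|+\|\sigma\|_*)$.*

*Proof.* The first claim follows from $\alpha''\ge0$. Identity (13) follows from the definitions and from $F^\pm(t)-F^\pm(t-1)=Nv^\pm(t)-G^\pm(t)$ for $0\le t<t_1$.

For (14), iterate (12) and take absolute values. Every packet arrives within $B+1$ steps. By (9), its contribution to $s$ is then multiplied by $1-\omega$ at least once in every $B$ steps. The increments of $b$ decay in the same way. The norm bound follows from Lemma 2.1(a). □

The harmful effect of the delays is measured by

$$W=\sum_{0\le t<t_1}\sum_{j,k}N_{jk}\sum_{\tau_{jk}(t)\le i<t}\big(v_j(t)v_k(i)\big)^- .$$

**Lemma 3.2.** *Suppose that, for some $\Theta\ge1$ and every horizon $t_1$,*

$$W\le\tfrac\gamma4\|v\|^2+\Theta^2\|\sigma\|_*^2 .\tag{15}$$

*Let $r_0=\|\,|\nabla f(x(0))|\,\|_*$. If $B\Theta\epsilon\le c$, then for every $t_1$*

$$\begin{gathered}f(x(t_1))+\tfrac\gamma2\|v\|^2\le f(x(0))+C\Theta^2r_0^2,\\ \sum_{t=0}^{t_1}\|\nabla f(x(t))\|_*^2\le CB^2(\|v\|^2+r_0^2).\end{gathered}\tag{16}$$

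*Proof.* Put $\hat z(t)=\sum_{i=t-B}^tz(i)$, so that $\|P\hat z\|_*\le2B\epsilon\|v\|$. We have $\sigma(0)\le|\nabla f(x(0))|+|\zeta(0)|$, and for $t\ge1$
$$\sigma(t)\le P\hat z(t-1)+|\zeta(t)|+|\zeta(t-1)|.$$
Since $|s|\le m/(1-\omega)$, Lemma 3.1 and (11) give $\|\,|\zeta|\,\|_*\le CB\epsilon(\|v\|+\|\sigma\|_*)$. For small $B\epsilon$ it follows that

$$\|\sigma\|_*+\|\,|\zeta|\,\|_*\le C(r_0+B\epsilon\|v\|).\tag{17}$$

Now consider one step $t<t_1$, and omit the argument $t$. By (7) and (8),

$$b-Ax(t+1)=(I-\omega E)s+F^+-F^- .\tag{18}$$

Let $\bar\Phi$ be the mean of $\Phi$ over the segment from $x(t)$ to $x(t+1)$. Then $|\bar\Phi-b|\le P\hat z+|\zeta|$, and

$$f(x(t))-f(x(t+1))=\gamma\, v^{\rm T}Mv+v^{\rm T}(F^+-F^-)+\tfrac12v^{\rm T}Av+v^{\rm T}(\bar\Phi-b).$$

The packets sent at step $t$ itself contribute $N'v$ to $F^+-F^-$, for some $O\le N'\le N$. They do no harm, because
$$v^{\rm T}N'v+\tfrac12v^{\rm T}Av\ge\tfrac12v^{\rm T}Mv-\tfrac12z^{\rm T}Nz\ge0.$$
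Summing over $t$, we obtain

$$f(x(0))-f(x(t_1))\ge\gamma\|v\|^2-W-\|v\|\big(2B\epsilon\|v\|+\|\,|\zeta|\,\|_*\big).$$

Together with (15) and (17), this gives the first inequality in (16). The second follows from (17), Lemma 3.1, and the bound $|\nabla f(x(t+1))|\le m(t)+P\hat z(t)+|\zeta(t)|$ implied by (18). □

The Cauchy–Schwarz inequality gives only $W\le B\|v\|^2$, which leads to the classical restriction $\omega=O(1/B)$. To do better, we compare $z$ with a slowly varying sequence. For an integer $T\ge2B$ define

$$\psi=(M+TA)^{-1}K_T\big((2+\gamma^{-1})m+T\sigma\big),\qquad X=\|m\|_*+T\|\sigma\|_* .$$

The matrix $M+TA$ is Stieltjes. Hence $\psi$ is nonnegative, satisfies (5), and decays exponentially as $|t|\to\infty$. Also, by Lemma 3.1,

$$X\le C(B\|v\|+T\|\sigma\|_*).\tag{19}$$

**Lemma 3.3.** *(a) $M\psi\ge0$, $A\psi\ge-M\psi/T$ and $K_Tz\le\psi$.*

*(b) $\|\psi\|^2+T\langle\psi,A\psi\rangle\le CX^2$ and $\langle\psi,\alpha\rangle\le CX^2/T$.*

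*Proof.* The first two claims follow from $(1+T)M\psi-TN\psi=(M+TA)\psi\ge0$. Applying $K_T$ to (13) and using (5) gives $AK_Tz\le K_T(\sigma+2m/T)$. Since $\gamma Mz\le m$, we get $(M+TA)K_Tz\le(M+TA)\psi$, which completes (a).

For the first bound in (b), pair the equation defining $(M+TA)\psi$ with $\psi$. For the second, pair (13) with $\psi$ and sum by parts:

$$\begin{aligned}\langle\psi,\alpha\rangle&=\langle\psi,\sigma\rangle-\langle A\psi,z\rangle+\sum_tm(t)^{\rm T}\big(\psi(t+1)-\psi(t)\big)\\&\le\tfrac1T\big\langle\psi,\,T\sigma+(2+\gamma^{-1})m\big\rangle\le CX^2/T .\qquad\square\end{aligned}$$

The next lemma limits the concentration of increments in time. We state it in the generality needed in Sect. 4.

**Lemma 3.4.** *Let $Z,R,\Sigma\ge0$ be square summable sequences with*
$$R(t)-R(t-1)+AZ(t)\le\Sigma(t),\qquad K_TZ\le5\psi.$$
*Let $\chi_\lambda$ be the indicator of the pairs $(j,t)$ for which $6Z_j^*(t)>\lambda\psi_j(t)$. Then, for all $\lambda\ge40$,*

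$$\langle R,(Z-\lambda\psi)^+\rangle\le\lambda\langle R+14M\psi,\chi_\lambda\psi\rangle+14T\langle\Sigma,\psi\rangle .\tag{20}$$

*Proof.* Put $y=Z-\lambda\psi$ and, componentwise,

$$g(t)=\sup_{l\ge0}\sum_{t\le i<t+l}y(i),\qquad\text{so that}\qquad g(t)=(g(t+1)+y(t))^+ .$$

For every $t$, the hypothesis and (5) give

$$\sum_{t\le i<t+T}Z(i)\le5eT\psi(t)\le5e^2\sum_{t\le i<t+T}\psi(i).$$

Thus any $T$ consecutive values of $y$ have a nonpositive sum, and the supremum may be restricted to $l<T$. It follows that $0\le g\le14T\psi$.

If $g_j(t)>0$, then $Z_j^*(t)>\lambda\psi_j(t)/e$. If $g_j(t+1)>0$, then $Z_j^*(t)>\lambda\psi_j(t)/(2e)$. In both cases $\chi_\lambda=1$ at $(j,t)$. Therefore $g\le14T\chi_\lambda\psi$, and

$$g(t)-g(t+1)=\max\big(y(t),-g(t+1)\big)\ge y^+(t)-\lambda(\chi_\lambda\psi)(t).$$

Lemmas 2.2(b) and 3.3(a) give
$$\langle g,AZ\rangle\ge\lambda\langle g,A\psi\rangle\ge-\tfrac\lambda T\langle g,M\psi\rangle.$$
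Pairing the inequality for $R$ with $g$ and summing by parts, we obtain

$$\sum_tR(t)^{\rm T}\big(g(t)-g(t+1)\big)\le\big\langle g,\Sigma+\tfrac\lambda TM\psi\big\rangle .$$

Inserting the bounds for $g$ and its differences proves (20). □

The part of $W$ that does not come from large increments is controlled by cancellation.

**Lemma 3.5.** *Let $\delta=(1-\omega)^{2B}$. For every $\Lambda>0$,*

$$W\le\langle m,(z-\Lambda\psi)^+\rangle+CX^2\Big(\frac{\Lambda B}{\delta T}\Big)^{1/2}.$$

*Proof.* Fix $0\le t<t_1$ and put $w_\pm=M^{-1}(s^\pm(t)+F^\pm(t))$. We first show that

$$\min(w_+,w_-)\le\frac1{\omega\delta}\,M^{-1}\sum_{t<i\le t+2B}\alpha(i).\tag{21}$$

We follow the two signs in (12) separately. Put $a_\pm(t)=s^\pm(t)$ and, for $t<i<t_1$,

$$a_\pm(i)=(I-\omega E(i-1))a_\pm(i-1)+G^\pm(i)+(b(i)-b(i-1))^\pm .$$

At $i=t_1$, replace the last two terms by $F^\pm(t_1-1)$. Induction gives, for $i<t_1$,

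$$a_+(i)-a_-(i)=s(i),\qquad 0\le a_+(i)+a_-(i)-|s(i)|\le\sum_{t<i'\le i}\alpha'(i').$$

It also gives $a_+(t_1)+a_-(t_1)\le\sum_{t<i'\le t_1}\alpha(i')$.

Restrict all vectors to one cell. Let $i$ be the first step after $t+B$ at which the cell is active, or $t_1$ if that is earlier. Then $i\le t+2B$. Every packet in transit after step $t$ has entered $a_\pm(i)$, so $M^{-1}a_\pm(i)\ge\delta w_\pm$.

If $i<t_1$, the cell is active at step $i$, and $|M^{-1}s(i)|=M^{-1}(|s(i)|-\alpha''(i)/\omega)$. Hence

$$2\min\big(M^{-1}a_+(i),M^{-1}a_-(i)\big)=M^{-1}\big(a_+(i)+a_-(i)-|s(i)|+\alpha''(i)/\omega\big).$$

If $i=t_1$, the left side is at most $M^{-1}(a_+(t_1)+a_-(t_1))$. In either case (21) follows.

In the rest of the proof the argument $t$ is omitted. Put $y_\pm=\min(w_\pm,\Lambda\psi)$ and $w=\min(w_+,w_-,\Lambda\psi)$. By (7) we have $v^\pm\le w_\pm$, and so $v^\pm\le y_\pm+(z-\Lambda\psi)^+$. Also $F^\pm\le Mw_\pm$. The contribution of step $t$ to $W$ is therefore at most

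$$(v^+)^{\rm T}F^-+(v^-)^{\rm T}F^+\le m^{\rm T}(z-\Lambda\psi)^++y_+^{\rm T}Mw_-+y_-^{\rm T}Mw_+ .$$

Lemma 2.1(c) gives $\|y_\pm\|\le\|w_\pm\|\le C\|m(t)\|_*$, and it bounds each of the last two terms by $C\|m(t)\|_*\|w\|$. The same lemma, with (21) and (5), gives

$$\|w\|^2\le\Lambda\,w^{\rm T}M\psi\le\frac{e\Lambda}{\omega\delta}\sum_{t<i\le t+2B}\psi(i)^{\rm T}\alpha(i).$$

Now sum over $t$, and apply the Cauchy–Schwarz inequality and Lemma 3.3(b). □

**Theorem 3.6.** *For every $0<\omega<1$ there is a constant $c_1=c_1(\omega)$ with the following property. Let $A$ be a Stieltjes matrix and $\Phi$ a $P$-bounded gradient. Let $x(t)$ satisfy (7)–(11) with $\epsilon\le e^{-c_1B}$. Then, for every initial vector and every $t_1$,*

$$f(x(t_1))+\frac{1-\omega}{2\omega}\sum_{t<t_1}\|x(t+1)-x(t)\|^2\le f(x(0))+e^{c_1B}\,\big\|\,|\nabla f(x(0))|\,\big\|_*^2 .\tag{22}$$

*If $f$ is bounded below, the residuals $\Phi(x(t))-Ax(t)$ are square summable. If $f$ is coercive and the solutions of (1) are isolated, then $x(t)$ converges to one of them.*

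*Proof.* Apply Lemma 3.4 to $(Z,R,\Sigma)=(z,m,\sigma)$ with $\lambda=40\cdot2^i$, $i=1,\dots,J$, and put $\Lambda=40\cdot2^J$. The sum of $\lambda\chi_\lambda\psi$ over these $\lambda$ is at most $12z^*$, whatever the value of $J$. Averaging the $J$ inequalities and using Lemmas 2.2(a) and 3.3(b), we find

$$\langle m,(z-\Lambda\psi)^+\rangle\le CX\big(\|v\|/J+T\|\sigma\|_*\big).$$

For a constant $C_1\ge1$, choose $J=\lceil C_1B\rceil$ and $T=\lceil C_1^2B^5\Lambda/\delta\rceil$. Lemma 3.5 and (19) give

$$W\le C\big(B\|v\|+T\|\sigma\|_*\big)\Big(\frac{\|v\|}{C_1B}+T\|\sigma\|_*\Big),$$

with $C$ independent of $C_1$. For $C_1$ large enough, this is (15) with $\Theta=CBT\le e^{CB}$.

Lemma 3.2 now yields (22) and the summability of the residuals. If $f$ is coercive, (22) shows that $x(t)$ is bounded. Its limit points are solutions, and they are finite in number when the solutions are isolated. Since $x(t+1)-x(t)\to0$, there is only one. □

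The constant $c_1$ does not depend on $n$, on $L$, or on the sparsity or condition number of $A$. In the blockwise version, the theorem therefore allows a fixed inner accuracy that is independent of the mesh. In comparison, the local synchronous result [2, Theorem 3.1] lets the number of inner iterations tend to infinity.

Theorem 3.6 also applies to linear systems. Suppose that $A+A'$ is symmetric positive definite and $\rho(M^{-1}|A'|)\le e^{-c_1B}$. With $\Phi(x)=b_0-A'x$, the iteration converges to the solution of $(A+A')x=b_0$. The matrix $A+A'$ need not be an $H$-matrix.

## 4. Partitions with thin interfaces

In a domain decomposition, only the unknowns on the interfaces are sent through the network. Let the cells be single indices, let $\Gamma$ be a set of indices, and let $1_\Gamma$ denote the projection onto these components. We call $\Gamma$ *thin with parameters $\beta,\theta_0$* if the trace inequality

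$$\|1_\Gamma u\|^2\le\frac\beta\theta\,u^{\rm T}(M+\theta^2A)u\tag{23}$$

holds for all $u\in\mathbb R^n$ and $1\le\theta\le\theta_0$. On a grid, $\theta_0$ is the width of the subdomains in mesh points; see Sect. 5.

**Theorem 4.1.** *For every $0<\omega<1$ and integer $\beta\ge1$ there is a constant $c_2=c_2(\omega,\beta)$ with the following property. Let $A$ and $\Phi$ be as in Theorem 3.6, and let (7)–(11) hold with single indices as cells. Assume further that*

*(i) each index is active at least once in any $\beta$ consecutive steps;*

*(ii) $\tau_{jk}(t)\ge t$ whenever $N_{jk}>0$ and $k\notin\Gamma$;*

*(iii) $\Gamma$ is thin with parameters $\beta$ and $\theta_0\ge(2B)^{c_2}$.*

*If $\epsilon\le(2B)^{-c_2}$, then the conclusions of Theorem 3.6 hold with $(2B)^{c_2}$ in place of $e^{c_1B}$.*

*Proof.* After a diagonal scaling we may assume $M=I$, so that both norms are Euclidean. Constants may now depend on $\beta$. By (ii),

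$$W\le B\|z\|\,\|1_\Gamma z\| .\tag{24}$$

We bound the last factor by a higher integrability estimate for a time average of $z$, obtained by integrating over levels as in Gehring's lemma [11].

Let $S=\lceil C_2B\rceil^6$, where the constant $C_2$ is large, and let $T\ge S^3$. Put $Z=K_Sz$, $R=K_Sm$ and $\Sigma=K_S\sigma$. Lemma 3.4 applies to these sequences, since $K_TZ\le K_S\psi\le5\psi$ by Lemma 3.3(a) and (5).

For nonnegative sequences $K_S\le(T/S)K_T$, and the definition of $\psi$ gives $(1+T)\psi\ge K_T(m+T\sigma)$. Hence
$$Z\le T\psi,\qquad\Sigma\le T\psi,\qquad\gamma Z\le R\le T^2\psi.$$
Indices at which $\psi$ vanishes can thus be omitted.

For $0<\nu\le1$ and $p=2+\nu$, define
$$[u]=\Big(\sum_{j,t}|u_j(t)|^p\,\psi_j(t)^{-\nu}\Big)^{1/p}.$$
Until $\nu$ is chosen, all constants are independent of it. The quantities $[Z]$ and $[R]$ are finite, and

$$[\psi]^p\le CX^2,\qquad (S[\Sigma])^p\le S^3T\|\Sigma\|^2\le CX^2 .\tag{25}$$

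By (5), a time shift by $l$ increases $[\,\cdot\,]$ by a factor of at most $e^{|l|/T}$. Cutting the time axis into intervals of length $T$ and applying the Hardy–Littlewood theorem gives $[u^*]\le C[u]$. For $Q\ge O$, $u\ge0$ and $r\ge1$, Hölder's inequality gives, componentwise,

$$(Qu)^r\le(Q\psi)^{r-1}\,Q(u^r\psi^{1-r}).\tag{26}$$

Since $N$ is symmetric and $N\psi\le2\psi$, the choice $Q=N$, $r=p$ yields $[Nu]\le2[u]$.

We first estimate $R$ without losing a factor $B$. By (i) and (ii), the proof of (14) gives

$$m(t)\le C\sum_{l\ge0}(1-\omega)^{l/\beta}(Nz+\sigma)(t-l)+C\sum_{l\ge0}(1-\omega)^{l/B}N1_\Gamma z(t-l).$$

Applying $K_S$, we obtain

$$[R]\le C\big([Z]+[\Sigma]+B[1_\Gamma Z]\big).\tag{27}$$

Let $\Pi=(I+SA)^{-1}\ge O$. By (13) and (5), $AZ\le\Sigma+2R/S$, so that $Z\le\Pi(Z+2R+S\Sigma)$. Lemma 3.3(a) gives $\Pi\psi\le2\psi$. For $u\ge0$, use (26) with $Q=\Pi$ and $r=p/2$, and then (23) with $\theta=S^{1/2}$:

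$$[1_\Gamma\Pi u]^p\le2\big\|1_\Gamma\Pi(u^{p/2}\psi^{-\nu/2})\big\|^2\le2\beta S^{-1/2}[u]^p .$$

Thus $[1_\Gamma Z]\le CS^{-1/6}([Z]+[R]+S[\Sigma])$. We insert this in (27) and fix $C_2$ large enough to absorb $[R]$. The result is

$$[R]\le C\big([Z]+S[\Sigma]\big).\tag{28}$$

Next, multiply (20) by $\lambda^{\nu-1}$ and integrate over $40\le\lambda\le T$. Componentwise,

$$\int_{40}^T\lambda^{\nu-1}(Z-\lambda\psi)^+d\lambda\ge\frac Z{4\nu}\big((Z/\psi)^\nu-80\big),\qquad\int_{40}^T\lambda^\nu\chi_\lambda\,d\lambda\le(6Z^*/\psi)^{1+\nu}.$$

For the first bound, keep only the range $\lambda\le Z/(2\psi)$. Using $R\ge\gamma Z$ and Hölder's inequality, we get

$$\frac\gamma{4\nu}\big([Z]^p-80\|Z\|^2\big)\le C\big([R]+[\psi]\big)[Z]^{p-1}+\frac C\nu T^2\|\sigma\|X .$$

By (25) and (28), the first term on the right is at most $C([Z]^p+X^2)$. We now fix $\nu=\nu(\omega,\beta)$ small enough to absorb $[Z]^p$. With $Y=B\|v\|+T^2\|\sigma\|$ and (19), this gives $[Z]^p\le CY^2$.

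Finally, (23) with $\theta=T^{1/2}$ and Lemma 3.3(b) give $\|1_\Gamma\psi\|^2\le CT^{-1/2}Y^2$. By Hölder's inequality,

$$\|1_\Gamma Z\|\le[Z]\,\|1_\Gamma\psi\|^{\nu/p}\le CT^{-\nu/12}Y .$$

Since $z\le SZ$, inequality (24) becomes
$$W\le CBS\,T^{-\nu/12}\|v\|\big(B\|v\|+T^2\|\sigma\|\big).$$
Take for $T$ a sufficiently large power of $2B$, with exponent depending only on $\omega$ and $\beta$. Then (15) holds with $\Theta=CT^2$. For $c_2$ large enough, (iii) justifies both uses of (23), and Lemma 3.2 applies. The proof ends as that of Theorem 3.6. □

## 5. The Allen–Cahn equation

Consider $-\Delta u=\kappa\phi(u)$ on $(0,1)^d$ with zero boundary values, where $\phi(u)=u-u^3$ for $|u|\le1$ and $\phi(u)=0$ otherwise. The standard difference scheme with mesh width $h$ has the form (1) with

$$A=I-N_h,\qquad\Phi_j(x)=\epsilon_h\phi(x_j),\qquad\epsilon_h=\frac{\kappa h^2}{2d},\qquad P=2\epsilon_hI.\tag{29}$$

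Here $N_h$ averages over the $2d$ neighbors of a grid point.

By the maximum principle, all solutions lie in $[-1,1]^n$. They satisfy polynomial equations with leading terms $x_j^3$, so there are finitely many. The energy is even and coercive.

We assume $\kappa>d\pi^2$. Since $\lambda_{\min}(A)=1-\cos\pi h<\epsilon_h$, the zero solution is not a minimizer. Hence there are at least three solutions, and (3) fails on every mesh.

**Theorem 5.1.** *Fix $d$, $\kappa>d\pi^2$ and $0<\omega<1$, and apply the pointwise version of Algorithm 1 to (29) under conditions (9) and (10). There are positive constants $c_3,c_4$ such that (a) and (b) hold for all sufficiently small $h$.*

*(a) If $B\le c_3\log(1/h)$, the iterates converge to a solution for every partition, every schedule and every initial vector.*

*(b) If $B\ge c_4\log(1/h)$, there are a partition into two blocks and a schedule for which the iterates fail to converge for a nonempty open set of initial vectors.*

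*(c) Fix $H>0$ and $\beta$. Let the blocks be boxes with at least $H/h$ points in each direction, and let each processor make a sweep in any $\beta$ consecutive steps. There is $c_5>0$ such that, for sufficiently small $h$ and $B\le h^{-c_5}$, the iterates converge to a solution for every such schedule and every initial vector.*

*Proof.* Part (a) is Theorem 3.6 with $\epsilon=2\epsilon_h\le h$.

For (c), let $\Gamma$ consist of the points that have a neighbor in another box. Values $u_1,\dots,u_l$ on a grid line satisfy
$$u_1^2\le\frac2l\sum_iu_i^2+2l\sum_i(u_{i+1}-u_i)^2.$$
Take $l=\lceil\theta\rceil$ and sum over the lines perpendicular to the faces of each box. This gives (23) with constant $16d$ and $\theta_0=\lfloor H/h\rfloor$. Theorem 4.1 applies with $\max(\beta,16d)$ in place of $\beta$.

For (b) we use an oscillation of period two, of the kind familiar from threshold networks [13]. Take the red–black partition and $q=1$, and let both processors work at every step. Let the network deliver its messages every $B$ steps, so that $\tau_{jk}(t)=B\lfloor t/B\rfloor$ for neighbors $j,k$, while $\pi_{jj}(t)=t$. Between steps $iB$ and $(i+1)B$, the $j$th unknown follows the scalar iteration

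$$y\mapsto(1-\omega)y+\omega\big(a+\epsilon_h\phi(y)\big),\qquad a=(N_hx(iB))_j .$$

For small $h$ and $|a|\le1$, this map is increasing, preserves $[-1,1]$, and has Lipschitz constant at most $1-\omega/2$. Its fixed point $\Psi(a)$ is an odd increasing function of $a$.

Let $V$ be the diagonal matrix equal to $1$ at red points and $-1$ at black points, and put $w(i)=(-1)^iVx(iB)$. Since $VN_h=-N_hV$, every initial vector in $[-1,1]^n$ gives

$$w(i+1)\ge\Psi(N_hw(i))-2(1-\omega/2)^B\tag{30}$$

componentwise. Let $\xi$ be the grid function given by the product of $\sin\pi x_k$ over the $d$ coordinates. Then $N_h\xi=(\cos\pi h)\xi$ and $h^d\le\xi\le1$.

Choose $0<\eta<1/2$ with $\kappa(1-4\eta^2)>d\pi^2$. For $0\le a\le\eta$, the equation $\Psi(a)=a+\epsilon_h\phi(\Psi(a))$ gives $a\le\Psi(a)\le2a$, and then $\Psi(a)\ge(1+\epsilon_h(1-4\eta^2))a$. Consequently, for some $c'>0$ and all small $h$,

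$$\Psi(N_h\eta\xi)\ge(1+c'h^2)\eta\xi\ge\eta\xi+c'\eta h^{d+2}.$$

If $B\ge c_4\log(1/h)$ with $c_4$ large enough, then $2(1-\omega/2)^B\le c'\eta h^{d+2}$. By (30), the box $\eta\xi\le w\le1$ is then invariant. For $w(0)$ in this box, each component $x_j(iB)$ alternates in sign and has modulus at least $\eta\xi_j$. □

Taking $h$ of order $e^{-B/c_4}$ in part (b) gives, for all large $B$, examples in which $\epsilon$ is exponentially small in $B$ and the conclusions of Theorem 3.6 fail. Thus the exponential dependence in (4) cannot be removed.

The restriction $\omega<1$ in Theorem 3.6 is also necessary. For $\omega=1$ and $\Phi(x)=-\epsilon_hx$, the synchronous Jacobi iteration has the eigenvalue $-\cos\pi h-\epsilon_h<-1$ on every mesh.

For the blockwise version on boxes of side at most $H$, one has $\rho(M^{-1}P)=O(\kappa H^2)$. Theorem 3.6 therefore applies once the subdomains are small enough and the inner solutions accurate enough, uniformly in $h$.

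We close with the limits of the analysis. The constants have not been optimized, and the theorems do not identify which solution is reached. The balance (13) uses that each unknown has a single owner and that each increment is received exactly once. Overlapping blocks and data arriving out of order, both allowed in [2] under (3), are therefore not covered.
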